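\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SL}{\mathcal{L}_{\sigma}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
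\newcommand{\wstar}{\mathbf{w}^{\ast}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dotp}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|_2}

\title{A Perceptron-Style Proof that Non-Convex SGD\\ Tolerates Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kontonis, Tzamos and Zarifis proved that projected SGD on a
sigmoid loss learns homogeneous halfspaces to error $O(\opt)+\eps$ from
$\widetilde O(d/\eps^4)$ examples, for arbitrary labels and any well-behaved
marginal. We give a short, self-contained proof of this theorem. A triangle
inequality replaces the partition of the plane into good and bad regions, and
the telescoping sum of the Perceptron analysis replaces smoothness and
convergence to stationary points. The assumptions, the loss and the update rule
are unchanged, and the sample bound improves to $O(d/\eps^3)$.
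\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Gradient methods often succeed on non-convex losses and corrupted data, and
learning a halfspace is one of the few problems for which this success can be
proved. The purpose of this paper is to show how little such a proof requires.

A unit vector $\bw\in\R^d$ defines the homogeneous halfspace
$h_{\bw}(\bx)=\sign(\dotp{\bw}{\bx})$, where $\sign(0)=1$. When both the
examples and their labels are arbitrary, competing with the best halfspace is
believed to be intractable \cite{Dan16}. One therefore restricts the
distribution of the examples and leaves the labels free.

\begin{definition}[Learning with Adversarial Label Noise]
The learner receives independent draws from a distribution $\D$ on
$\R^d\times\{\pm1\}$, of which it knows only that the marginal $\D_{\bx}$ lies
in a given family. It seeks a vector $\bw$ whose error
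$\err(\bw)=\pr_{(\bx,y)\sim\D}[h_{\bw}(\bx)\ne y]$ is comparable to
$\opt=\inf_{\bw}\err(\bw)$.
\end{definition}

For isotropic log-concave marginals, Awasthi, Balcan and Long \cite{ABL17}
reached error $O(\opt)+\eps$ in polynomial time by solving a sequence of convex
problems on shrinking bands. Diakonikolas, Kontonis, Tzamos and Zarifis
\cite{DKTZ20b} obtained this guarantee for a larger family by running SGD on a
non-convex loss. Their analysis has two parts: a geometric computation that
locates the approximate stationary points of the loss, and a convergence theorem
for smooth non-convex SGD, taken from \cite{DKTZ20a}.

\subsection{Our Contributions}

We reprove the main theorem of \cite{DKTZ20b} without passing through stationary
points. The loss is theirs: with $S_\sigma(s)=1/(1+e^{-s/\sigma})$,
\begin{equation}\label{eq:loss}
\SL(\bw)=\E_{(\bx,y)\sim\D}
\left[S_\sigma\left(-y\,\frac{\dotp{\bw}{\bx}}{\norm{\bw}}\right)\right].
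\end{equation}
So is the family of marginals, which contains all isotropic log-concave
distributions as well as distributions with polynomial tails.

\begin{definition}[Well-behaved distributions \cite{DKTZ20b}]\label{def:wb}
Fix constants $U,R>0$ and a function $t:\R_+\to[0,U]$ with
\[
\int_{\R^2}t(\norm{\bz})\dd\bz\le U
\qquad\text{and}\qquad
\int_{\R^2}\norm{\bz}\,t(\norm{\bz})\dd\bz\le U .
\]
We call an isotropic distribution on $\R^d$ \emph{well-behaved} if each of its
two-dimensional orthogonal projections has a density $\gamma$ such that
$\gamma(\bz)\le t(\norm{\bz})$ for all $\bz$, and $\gamma(\bz)\ge1/U$ whenever
$\norm{\bz}\le R$.
\end{definition}

\begin{theorem}\label{thm:intro}
Suppose that $\D_{\bx}$ is well-behaved, and let $\eps\in(0,1)$. With
$O(d/\eps^3)$ examples and gradient evaluations, projected SGD on the loss
\eqref{eq:loss} finds, with probability at least $99\%$, a halfspace of error
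$O(\opt)+\eps$.
\end{theorem}

This is Theorem~1.3 of \cite{DKTZ20b}, with $O(d/\eps^3)$ in place of
$\widetilde O(d/\eps^4)$. As in that paper, SGD is run for logarithmically many
values of $\sigma$, and fresh examples select the output. The only result we
quote is Hoeffding's inequality, for the selection step. The structural theorem
of \cite{DKTZ20b}, that approximate stationary points are close to optimal up to
sign, is not needed, but it follows in two lines (Remark~\ref{rem:stationary}).
Their lower bound for convex losses is a separate result, which we do not
revisit.

\subsection{Overview of Techniques}

Let $\wstar$ be optimal and let $\bw$ be the current iterate. Write
$\wstar=\cos\theta\,\bw+\sin\theta\,\bv$ with $\bv$ a unit vector orthogonal to
$\bw$, and put $p=\dotp{\bw}{\bx}$ and $q=\dotp{\bv}{\bx}$. The negative
stochastic gradient has inner product $S_\sigma'(p)\,yq\sin\theta$ with
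$\wstar$. Even when $y=h_{\wstar}(\bx)$, this quantity takes both signs. Earlier
proofs find the regions where each sign occurs and integrate over them
separately. Our observation is that the regions are not needed, because every
such example satisfies
\[
yq\sin\theta\;\ge\;|q|\sin\theta-2|p|
\]
by the triangle inequality. Under the weight $S_\sigma'(p)$, the mean of $|q|$
is of constant order and the mean of $|p|$ is $O(\sigma)$. Neither computation
involves $\theta$. The flipped labels cost at most half of the main term once
$\sigma$ is a large enough multiple of $\opt$. So the expected step direction
has inner product $\Omega(\sin\theta)-O(\sigma)$ with $\wstar$.

This bound holds on the whole sphere, including near $\wstar$ and near
$-\wstar$. It can therefore be summed along the trajectory with no warm start
and no stopping time. As $\dotp{\bw}{\wstar}$ cannot grow by more than $2$ in
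total, the average of $\sin\theta$ must be $O(\sigma)$. The argument never uses
the value of the loss or its second derivatives.

\subsection{Related Work}\label{ssec:related}

The stationary-point method was introduced for Massart noise in \cite{DKTZ20a}
and carried over to adversarial noise in \cite{DKTZ20b}. Gollakota, Klivans,
Stavropoulos and Vasilyan \cite{GKSV23a,GKSV23b} adapted it to testable
learning, using a smoothed ramp loss whose gradient is easier to analyze. The
shortest earlier proof that we know of is that of Zheng
\cite[Lemma~5.1]{Zhe26}, who treats the loss \eqref{eq:loss} for possibly
uncentered marginals with an exponential density envelope. It bounds the
gradient on two good rectangles and on a bad wedge, bounds the Hessian of the
normalized loss, and applies the descent lemma, for $O(d/\sigma^4)$ steps per
run. Our proof has none of these three stages, covers the heavy tails allowed by
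Definition~\ref{def:wb}, and needs $O(d/\sigma^3)$ steps per run.

Several of our ingredients are borrowed. The Cauchy--Schwarz bound on the
flipped labels, the comparison of error with angle, and the search over $\sigma$
come from \cite{DKTZ20b}. Like \cite{Zhe26}, we use a geometric grid, repeat
each run, and keep both signs of each candidate. Tracking $\dotp{\bw}{\wstar}$
against the growth of the norm is Novikoff's argument for the Perceptron
\cite{Nov62}. The correlation of the update with the target has been used for
noisy halfspaces before: by Yan and Zhang \cite{YZ17} on the uniform sphere, by
Zou, Frei and Gu \cite{ZFG21} for adversarial training with a sigmoid loss, and
in \cite{DKTZ22} for Gaussian marginals. Wang, Zarifis and J.~Diakonikolas
\cite{WZD26} develop a general theory of such alignment conditions on the
sphere. What we add is the pointwise inequality above and the resulting
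alignment bound with additive error, valid at every point.

We do not claim that $d/\eps^3$ is the best possible sample bound. Other
algorithms do better on smaller families; for instance, Shen \cite{She21} uses
$\widetilde O(d/\eps)$ examples for isotropic log-concave marginals.

\section{Preliminaries and Notation}

We write $\theta(\bu,\bw)\in[0,\pi]$ for the angle between two vectors.
Throughout, $d\ge2$ and $\D_{\bx}$ is well-behaved. Decreasing $R$ or increasing
$U$ preserves Definition~\ref{def:wb}, so we assume $R\le1\le U$. Constants in
$O(\cdot)$ depend only on $U$ and $R$. Hyperplanes through the origin have
probability zero, so $\err$ is continuous on the unit sphere, and we fix a unit
vector $\wstar$ with $\err(\wstar)=\opt$.\footnote{Degenerate cases are handled
by the selection step at the end of Section~\ref{sec:main}. If $d=1$, it
compares the only two unit vectors. If the constant function $h_{\mathbf 0}$ is
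counted as a halfspace, add it to the list of candidates.}

Let $K(p)=S_\sigma'(p)=\sigma^{-1}e^{-|p|/\sigma}/(1+e^{-|p|/\sigma})^2$. This
function is even and at most $e^{-|p|/\sigma}/\sigma$, and it satisfies
\begin{equation}\label{eq:kernel}
\int_{\R}K(p)\dd p=1,\qquad
\int_{\R}|p|\,K(p)\dd p\le2\sigma,\qquad
0\le K\le\frac1{4\sigma}.
\end{equation}
At a unit vector $\bw$, the negative gradient of the loss of one example in
\eqref{eq:loss} is
\[
\bg(\bw;\bx,y)=y\,K(\dotp{\bw}{\bx})\,\big(\bx-\dotp{\bw}{\bx}\,\bw\big),
\]
which is orthogonal to $\bw$.

\section{Non-Convex SGD Drifts Towards an Optimal Halfspace}\label{sec:main}

We prove Theorem~\ref{thm:intro} in the following form, with explicit constants
and arbitrary confidence. Set $A=4U^3/R^4$ and $B=32U^3/R^2$.

\begin{theorem}\label{thm:main}
Suppose that $\D_{\bx}$ is well-behaved, and let $\eps,\delta\in(0,1)$.
Independent runs of Algorithm~\ref{alg:psgd}, followed by selection on a fresh
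sample, return a vector $\bar\bw$ such that
$\err(\bar\bw)\le(1+2AB)\,\opt+\eps$ with probability at least $1-\delta$. The
procedure does not need to know $\opt$, and it uses
$O(d\log(2/\delta)/\eps^3)$ examples and gradient evaluations in total.
\end{theorem}

The first lemma contains everything that we need to know about a single step.

\begin{lemma}[The gradient correlates with $\wstar$]\label{lem:drift}
Let $\sigma>0$ satisfy $\sigma\ge A\cdot\opt$. Let $\bw$ be any unit vector, and
let $\bg=\bg(\bw;\bx,y)$ with $(\bx,y)\sim\D$. Then
\[
\E[\dotp{\bg}{\wstar}]\ge\frac{R^2}{2U}\,\sin\theta(\bw,\wstar)-14U\sigma
\qquad\text{and}\qquad
\E[\norm{\bg}^2]\le\frac{Ud}{\sigma}.
\]
\end{lemma}

\begin{proof}
Take any unit vector $\bv\perp\bw$, and let $\gamma$ be the joint density of
$p=\dotp{\bw}{\bx}$ and $q=\dotp{\bv}{\bx}$. For each fixed $p$,
Definition~\ref{def:wb} gives
\begin{align*}
\int_{\R}q^2\,\gamma(p,q)\dd q
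&\le2\int_{|p|}^\infty\sqrt{r^2-p^2}\;t(r)\,r\dd r
\le2\int_0^\infty r^2t(r)\dd r\le U,\\
\int_{\R}\gamma(p,q)\dd q
&\le\int_{-1}^1U\dd q+\int_{\R}q^2\,\gamma(p,q)\dd q\le3U,\\
\int_{\R}|q|\,\gamma(p,q)\dd q
&\ge\frac1U\int_{q^2\le R^2-p^2}|q|\dd q
=\frac{\max\{R^2-p^2,0\}}{U}\ge\frac{R(R-|p|)}{U},
\end{align*}
where the first line substitutes $r^2=p^2+q^2$. Integrate these three bounds
over $p$ against $K^2$, $|p|K$ and $K$, respectively. By \eqref{eq:kernel} and
$R\le U$,
\begin{equation}\label{eq:moments}
\E[K(p)^2q^2]\le\frac{U}{4\sigma},\qquad
\E[K(p)|p|]\le6U\sigma,\qquad
\E[K(p)|q|]\ge\frac{R^2}{U}-2\sigma .
\end{equation}
Since $\dotp{\bg}{\bv}=K(p)\,yq$, summing the first of these over an orthonormal
basis of $\bw^\perp$ proves the bound on $\E[\norm{\bg}^2]$.

Now let $\theta=\theta(\bw,\wstar)$, choose $\bv$ so that
$\wstar=\cos\theta\,\bw+\sin\theta\,\bv$, and let
$y^*=h_{\wstar}(\bx)=\sign(p\cos\theta+q\sin\theta)$. By the triangle
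inequality,
\begin{equation}\label{eq:pointwise}
y^*q\sin\theta=|p\cos\theta+q\sin\theta|-y^*p\cos\theta
\;\ge\;|q|\sin\theta-2|p| .
\end{equation}
Also $\E[(y-y^*)^2]=4\,\opt$, so Cauchy--Schwarz and \eqref{eq:moments} give
\[
\big|\E[K(p)\,(y-y^*)\,q]\big|\le\sqrt{U\,\opt/\sigma}\le\sqrt{U/A}=\frac{R^2}{2U}.
\]
We use this to replace $y$ by $y^*$, and then apply \eqref{eq:pointwise} and
\eqref{eq:moments}:
\[
\E[\dotp{\bg}{\wstar}]=\E[K(p)\,yq\sin\theta]
\ge\Big(\frac{R^2}{U}-2\sigma\Big)\sin\theta-12U\sigma-\frac{R^2}{2U}\sin\theta
\ge\frac{R^2}{2U}\sin\theta-14U\sigma.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:psgd} is the projected SGD of \cite{DKTZ20b}, with our choice
of step size and number of steps. It suffices to keep one random iterate.

\begin{algorithm}[H]
\caption{Projected SGD on $\SL$}\label{alg:psgd}
\begin{algorithmic}[1]
\State $\beta\gets\sigma^2/d$, \quad $T\gets\lceil2d/\sigma^3\rceil$, \quad
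$\bw^{(0)}\gets(1,0,\dots,0)$
\For{$i=0,\dots,T-1$}
\State Draw a fresh example $(\bx,y)\sim\D$ and set
$\bg^{(i)}\gets\bg(\bw^{(i)};\bx,y)$
\State $\bw^{(i+1)}\gets(\bw^{(i)}+\beta\bg^{(i)})/\norm{\bw^{(i)}+\beta\bg^{(i)}}$
\EndFor
\State \Return $\widehat\bw$, chosen uniformly from $\bw^{(0)},\dots,\bw^{(T-1)}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A random iterate is close to $\pm\wstar$]\label{lem:sgd}
If $\sigma>0$ and $\sigma\ge A\cdot\opt$, then the output of
Algorithm~\ref{alg:psgd} satisfies
$\E[\sin\theta(\widehat\bw,\wstar)]\le32U^2\sigma/R^2$.
\end{lemma}

\begin{proof}
Let $\lambda=\norm{\bw^{(i)}+\beta\bg^{(i)}}$. Since $\bg^{(i)}\perp\bw^{(i)}$,
we have $1\le\lambda\le1+\beta^2\norm{\bg^{(i)}}^2/2$. As
$\dotp{\bw^{(i+1)}}{\wstar}\le1$, it follows that
\[
\dotp{\bw^{(i)}}{\wstar}+\beta\dotp{\bg^{(i)}}{\wstar}
=\lambda\,\dotp{\bw^{(i+1)}}{\wstar}
\le\dotp{\bw^{(i+1)}}{\wstar}+\frac{\beta^2}{2}\norm{\bg^{(i)}}^2 .
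\]
Take expectations, applying Lemma~\ref{lem:drift} conditionally on $\bw^{(i)}$
and using $\beta\cdot Ud/\sigma=U\sigma$:
\[
\E[\dotp{\bw^{(i+1)}-\bw^{(i)}}{\wstar}]
\ge\beta\Big(\frac{R^2}{2U}\,\E[\sin\theta(\bw^{(i)},\wstar)]-15U\sigma\Big).
\]
Over $i=0,\dots,T-1$, the left-hand sides telescope to at most $2$. Hence
\[
\frac{R^2}{2U}\,\E[\sin\theta(\widehat\bw,\wstar)]
\le15U\sigma+\frac{2}{\beta T}\le16U\sigma.\qedhere
\]
\end{proof}

The remaining steps are standard. We first convert angle into error.

\begin{claim}\label{clm:angle}
Every unit vector $\bw$ satisfies
$\min\{\err(\bw),\err(-\bw)\}\le\opt+\frac U2\sin\theta(\bw,\wstar)$.
\end{claim}

\begin{proof}
Pick $\bu\in\{\bw,-\bw\}$ with $\phi=\theta(\bu,\wstar)\le\pi/2$. Then
$\phi\le\frac\pi2\sin\phi=\frac\pi2\sin\theta(\bw,\wstar)$. In a plane
containing $\bu$ and $\wstar$, the halfspaces $h_{\bu}$ and $h_{\wstar}$ differ
on a $\phi/\pi$ fraction of every circle centered at the origin. The density in
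this plane lies below a radial function of integral at most $U$. So the two
halfspaces differ with probability at most $U\phi/\pi$, and
$\err(\bu)\le\opt+U\phi/\pi$.
\end{proof}

Finally, we try all scales of $\sigma$ and keep the best result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma_j=2^j\eps/(2B)$ for $j=0,\dots,J$, where
$J=\lceil\log_2(2AB/\eps)\rceil$. For each $j$, run Algorithm~\ref{alg:psgd}
with $\sigma=\sigma_j$ independently $k=\lceil\log_2(2/\delta)\rceil$ times. The
outputs and their negatives form a list of $M=2k(J+1)$ candidates. Return the
candidate $\bar\bw$ that makes the fewest mistakes on
$n=\lceil8\eps^{-2}\ln(4M/\delta)\rceil$ fresh examples. The number of examples,
which also bounds the number of gradient evaluations, is
\[
k\sum_{j=0}^J\lceil2d/\sigma_j^3\rceil+n=O(d\log(2/\delta)/\eps^3).
\]

Since $\sigma_J\ge A$, there is a smallest grid value $\sigma$ with
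$\sigma\ge A\cdot\opt$, and it satisfies $\sigma\le2A\cdot\opt+\eps/(2B)$. By
Lemma~\ref{lem:sgd} and Markov's inequality, each run with this $\sigma$ has
$\sin\theta(\widehat\bw,\wstar)\le64U^2\sigma/R^2$ with probability at least
$1/2$. By Claim~\ref{clm:angle}, except with probability $2^{-k}\le\delta/2$,
the list therefore contains a vector of error at most
\[
\opt+B\sigma\le(1+2AB)\,\opt+\eps/2 .
\]
Hoeffding's inequality \cite{Hoe63} states that the frequency of an event in $n$
independent trials differs from its probability by more than $s$ with
probability at most $2e^{-2ns^2}$. Thus, except with probability
$2Me^{-n\eps^2/8}\le\delta/2$, all $M$ empirical errors are within $\eps/4$ of
the true errors. In that case $\err(\bar\bw)$ exceeds the smallest error in the
list by at most $\eps/2$.
\end{proof}

\begin{remark}[Stationary points]\label{rem:stationary}
Lemma~\ref{lem:drift} also yields Lemma~3.2 of \cite{DKTZ20b}, with different
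constants. Let $\sigma\ge A\cdot\opt$, and let $\bw$ be a unit vector whose
angle $\theta$ with $\wstar$ satisfies $\sin\theta\ge56U^2\sigma/R^2$. The
vector $-\nabla\SL(\bw)=\E[\bg]$ is orthogonal to $\bw$, so
\[
\norm{\nabla\SL(\bw)}\ge\frac{\E[\dotp{\bg}{\wstar}]}{\sin\theta}
\ge\frac{R^2}{2U}-\frac{14U\sigma}{\sin\theta}\ge\frac{R^2}{4U}.
\]
\end{remark}

\end{document}
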